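\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{ass}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{Mean-field feedback with weakly stochastic leaders:\\ a counterexample and a threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ followers, each with a diffusing opinion on the circle and $n$ fixed traits, started independently and uniformly. A leader in $\R^d$, $d\ge2$, with noise amplitude $\sigma$ and quadratic control cost, observes them every $h$ units of time and solves the mean-field control problem exactly from the observed state. We construct one bounded, Wasserstein-Lipschitz running cost for which this policy is asymptotically worse than applying no control whenever $h\ll N^{-2/n}$ and $\sigma\ll N^{-3/(2n)}(\log N)^{-1/2}$. In the same example, the mean-field control that never observes the followers is asymptotically optimal. Conversely, for $n\ge6$ and all bounded Lipschitz interactions and costs, the loss of the policy is at most $C\sqrt{\log N}\,\big(N^{-2/n}/(h+\sigma^{4/3})\big)^{3/20}$. For $n\ge6$ this determines, up to logarithms, how much leader noise or how long a pause between observations is needed to guarantee asymptotic optimality.
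\end{abstract}

\section{Introduction}

A mean-field control problem is usually solved in order to control a finite population. One computes the optimal feedback $u^*(t,y,\mu)$ of the limit and inserts the empirical measure of the agents for $\mu$. Zimper, Djurdjevac, Hartmann, Sch\"utte and Djurdjevac Conrad \cite{Z} justify this procedure for followers steered by a stochastic leader. They optimise over a compact class of feedbacks with a common Lipschitz constant. For such a class the amplitude of an additive leader noise plays no role, since the noise cancels in the synchronous coupling.

We ask whether the restriction on the feedbacks can be dropped. The answer depends on the amplitude $\sigma$ of the leader's noise and on the time $h$ between observations. Our followers have a scalar opinion and $n$ traits that do not change, such as location or age. The initial data are uniform, the leader has dimension at least two, and the coefficients are bounded and Lipschitz for the Wasserstein-2 distance. We prove two results.
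\begin{itemize}
\item For every $n\ge1$ there is a running cost for which the exact mean-field feedback loses a fixed amount as $N\to\infty$, if $h=o(N^{-2/n})$ and $\sigma=o(N^{-3/(2n)}(\log N)^{-1/2})$ (Theorem \ref{thm:fail}).
\item For $n\ge6$ neither exponent can be improved. The loss tends to zero for all such coefficients once $h+\sigma^{4/3}\gg N^{-2/n}(\log N)^{10/3}$ (Theorem \ref{thm:upper}).
\end{itemize}

The failure has the following cause. A mean-field forecast replaces each follower by a Gaussian whose variance is the age of the forecast, whereas the true follower remains a point. Followers with different traits do not mix, so a Lipschitz cost can read off this variance on scales up to $N^{-2/n}$. The cost can therefore favour a direction that depends on when the forecast was made. In our example the leader should leave the origin in any direction. Each new forecast favours a slightly different one, and the leader runs at full speed around a circle of radius about $N^{-2/n}$.

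\paragraph{Literature review and our contribution}
Near-optimality of Lipschitz mean-field controls for a major player is proved in \cite{CZ}. Results on $\Gamma$-convergence are obtained in \cite{ACS} for deterministic leaders and in \cite{Z} for stochastic ones. When every agent is controlled, rates for the value functions are given in \cite{DDJ,CDJM}, and the optimal exponents for $W_1$-Lipschitz costs and non-degenerate noise were found by Munoz \cite{M}. Convergence of the feedbacks is known for smooth data in the region of strong regularity \cite{CJMS}. Lipschitz costs that distinguish an empirical measure from its limit give lower bounds in \cite{DDJ}; the gaps obtained there vanish as $N\to\infty$.

The closest earlier work concerns finite state spaces. Gast, Gaujal and Le Boudec \cite[Section 4.2]{GGL} propose re-solving the limit problem from the observed state, and note that their theory does not cover this policy. B\"auerle and H\"ofer \cite[Section 6.3]{BH} show that a discontinuous priority rule can be optimal in the limit without being asymptotically optimal. In our example the control cost is strictly convex, and for each $\sigma>0$ the feedback is continuous in the state and gives the unique optimal control from every initial condition. The failure thus cannot be repaired by selecting another optimiser. We know of no earlier example of this kind, and of no earlier matching thresholds in the noise or the observation frequency.

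The upper bound borrows several tools: the logarithmic transformation \cite{BD}, the dyadic coupling of \cite{DSS,FG}, the use of entropy to control the Laplacian of a value function \cite{CD}, and the monotonicity of Gaussian-smoothed entropy along continuous contractions \cite{AL}. We need an approximate, path-dependent version of the last one, because the followers react to the leader.

\paragraph{Outline of the paper}
Section \ref{sec:set} defines the model and the policy. Section \ref{sec:fail} contains the counterexample and Section \ref{sec:upper} the matching upper bound. Section \ref{sec:concl} lists what remains open. The lemmas are proved in the Appendix.

\section{Mean-field feedback for the $N$ particle system}\label{sec:set}

Let $\T=\R/2\pi\mathbb Z$ and $D=\T\times[0,1]^n$, and equip $\mathcal P(D)$ with the distance $W_2$. Follower $i$ has opinion $X^i_t\in\T$ and traits $Z^i\in[0,1]^n$. The leader has state $Y_t\in\R^d$, $d\ge2$. For $N\ge2$ and $\sigma\in(0,1]$ the dynamics and cost are
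\begin{gather*}
dX^i_t=b(t,X^i_t,Z^i,Y_t,\mu^N_t)\,dt+dB^i_t,\qquad \mu^N_t=\frac1N\sum_{i=1}^N\delta_{(X^i_t,Z^i)},\\
dY_t=u_t\,dt+\sigma\,dB^Y_t,\qquad
J^N(u)=\E\int_0^T\Big(r(t,Y_t,\mu^N_t)+\tfrac12|u_t|^2\Big)dt .
\end{gather*}

\begin{ass}\label{ass}
The functions $b$ and $r$ are bounded and Lipschitz in all their arguments. The pairs $(X^i_0,Z^i)$ are independent with the uniform law $g_0$ on $D$, and $Y_0=0$. The Brownian motions are independent of each other and of the initial data.
\end{ass}

This is the model of \cite{Z} with constant diffusion coefficients and no uncontrolled leader drift. We allow $r$ to depend on time. That dependence can be removed by giving the followers one more coordinate, with drift one and no noise.

Put $\eps=\sigma^2$ and $\omega=(X^i_0,Z^i,B^i)_{i\le N}$. A control is \emph{admissible} if it is a bounded non-anticipating functional of $(\omega,Y)$. The controlled system is defined by Girsanov's theorem conditionally on $\omega$, so $B^Y$ is a Brownian motion given $\omega$. Constants $c,C>0$ may depend on $n,d,T$ and the bounds in Assumption \ref{ass}, but never on $N,\sigma,h$.

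Fix a leader path $\gamma\in L^1=L^1([0,T];\R^d)$. Let $\mu^N_s[\gamma]$ be the empirical measure of the followers driven by $\gamma$. Let $g^{t,\mu}_s[\gamma]$ be the law of $(X_s,Z)$ for the McKean--Vlasov equation
\[
dX_s=b(s,X_s,Z,\gamma_s,\mathrm{Law}(X_s,Z))\,ds+dB_s,\qquad (X_t,Z)\sim\mu .
\]
By Gr\"onwall's lemma both are $C$-Lipschitz in $\gamma\in L^1$, and the second is $C$-Lipschitz in $\mu$. The running cost is therefore a Lipschitz functional of the leader's path. Such problems are solved by the next lemma, in which $\nabla$ is the gradient in $y$.

\begin{lemma}\label{lem:gibbs}
Let $F:L^1\to\R$ be bounded and $L$-Lipschitz. Let $\gamma^{t,y}$ equal $\gamma$ on $[0,t)$ and $y+\sigma(B_\cdot-B_t)$ on $[t,T]$, and set
\[
U_F(t,\gamma,y)=-\eps\log\E\exp\big(-F(\gamma^{t,y})/\eps\big).
\]
\textup{(i)} $U_F$ is $L$-Lipschitz in $\gamma|_{[0,t]}$ and $C^1$ in $y$, with $|\nabla U_F|\le LT$ and
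\begin{equation}\label{eq:semi}
U_F(t,\gamma,y+\eta)\le U_F(t,\gamma,y)+\nabla U_F(t,\gamma,y)\cdot\eta+C_L|\eta|^{3/2}.
\end{equation}
The constant $C_L$ depends only on $L$.

\noindent\textup{(ii)} If $dY=u\,ds+\sigma\,dB$ on $[t_1,t_2]$ with $u$ bounded and non-anticipating, then
\begin{equation}\label{eq:ver}
\E\Big[U_F(s,Y,Y_s)\Big|_{s=t_1}^{s=t_2}+\frac12\int_{t_1}^{t_2}|u_s|^2ds\Big]
=\frac12\,\E\int_{t_1}^{t_2}|u_s+\nabla U_F(s,Y,Y_s)|^2ds .
\end{equation}
Thus $U_F$ is the minimum of $\E[F(Y)+\frac12\int_t^T|u|^2]$, attained only by $u=-\nabla U_F$. The optimal law has density proportional to $e^{-F/\eps}$ with respect to the uncontrolled law.
\end{lemma}

Taking $F(\gamma)=\int_t^Tr(s,\gamma_s,g^{t,\mu}_s[\gamma])\,ds$ gives the mean-field value function $V(t,y,\mu)$ and the optimal feedback $u^*=-\nabla V$. The proof of the lemma also shows that $u^*$ is continuous in $(y,\mu)$.

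For $h\in(0,1]$ let $\fl t$ be the last multiple of $h$ not exceeding $t$, and for $h=0$ let $\fl t=t$. We study the policy and the loss
\[
u^h_t=u^*\Big(t,Y_t,g_t^{\fl t,\mu^N_{\fl t}}[Y]\Big),\qquad
\mathcal L_N(\sigma,h)=J^N(u^h)-\inf_{u\text{ admissible}}J^N(u).
\]
The leader re-plans at each observation, as in \cite[Algorithm 2]{Z}, but here it plans with the mean-field model and acts on the finite one. For $h=0$ the policy is $u^*(t,Y_t,\mu^N_t)$.

\section{Failure of the mean-field feedback}\label{sec:fail}

\begin{theorem}\label{thm:fail}
Let $n\ge1$, $d\ge2$ and $T=4$. There is a bounded Lipschitz running cost $r$ with the following property. Let Assumption \ref{ass} hold with a drift $b(t,z,y,\mu)$ that does not depend on the follower's own opinion, for example $b=0$. If
\begin{equation}\label{eq:regime}
h=h_N=o(N^{-2/n}),\qquad \sigma=\sigma_N=o\big(N^{-3/(2n)}(\log N)^{-1/2}\big),
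\end{equation}
then
\[
\liminf_{N\to\infty}\mathcal L_N(\sigma,h)\ge2,\qquad \liminf_{N\to\infty}J^N(u^h)>0=\lim_{N\to\infty}J^N(0).
\]
In contrast, the loss of the control $u^*(t,Y_t,g^{0,g_0}_t[Y])$ tends to zero.
\end{theorem}

We first describe the forecasts. Let $\delta_N=\frac12(20N)^{-1/n}$. In a configuration $z_1,\dots,z_N$ of traits, call $i$ \emph{isolated} if $|z_i-z_j|>\delta_N$ for all $j\ne i$. Call the configuration \emph{good} if at least $9N/10$ indices are isolated. For $v\in[0,4]$ let $\mathcal S_{N,v}$ be the set of measures
\[
\frac1N\sum_{i=1}^N\mathcal N(x_i,v)\otimes\delta_{z_i},\qquad x_i\in\T,\quad (z_i)\text{ good},
\]
where $\mathcal N(x,v)$ is the wrapped Gaussian and $\mathcal N(x,0)=\delta_x$. A drift as in the theorem only translates each component. Hence, for every $\gamma$ and $0\le v\le t\le s\le4$,
\begin{equation}\label{eq:age}
\mu\in\mathcal S_{N,v}\quad\Longrightarrow\quad g^{t,\mu}_s[\gamma]\in\mathcal S_{N,v+s-t}.
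\end{equation}

\begin{lemma}\label{lem:sep}
The configuration $(Z^i)_{i\le N}$ is good with probability tending to one. If $N\le N'$, $\mu\in\mathcal S_{N,v}$ and $\mu'\in\mathcal S_{N',v'}$, then
\[
W_2(\mu,\mu')\ge c\min\big\{|v-v'|+\log(N'/N),\ N^{-2/n}\big\}.
\]
\end{lemma}

\subsection{Construction of the cost}

The cost uses only two coordinates of the leader, so we take $d=2$ and identify $\R^2$ with $\mathbb C$. A dot denotes the real scalar product. Fix a Lipschitz probability density $w$ supported in $[3,4]$ and put $\bar w(s)=\int_s^4w$. Fix a smooth, compactly supported $q\ge0$ with $q(x)=x^2/2$ on $[-4,4]$. Constants $\theta\in(0,1]$ and $M\ge8$ will be chosen in Lemma \ref{lem:feedback}. For $A\in(0,1]$ put
\begin{gather*}
\tau=\theta\sqrt A,\qquad e(t)=\exp(\ii t/A),\qquad H_A(t,y)=\max_{|p|=1}\big\{p\cdot y-MA|p-e(t)|\big\},\\
R_A(s,y,v)=-w(s)\min\{H_A(s-v,y),20\}+A\Big(1-\frac v\tau\Big)_+q\Big(\frac{|y|-v}A\Big).
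\end{gather*}
A forecast of age $v$ at time $s$ was made at time $s-v$, and the first term favours the direction $e(s-v)$. The second term will produce a restoring force against the leader's noise.

Differentiation shows that $R_A$ is Lipschitz in $(s,y,v,\log A)$, with a constant depending only on $w,q,\theta,M$. Also
\begin{equation}\label{eq:r0}
|R_A(s,y,v)-r_0(s,y)|\le CA,\qquad r_0(s,y):=-w(s)\min\{|y|,20\}.
\end{equation}
For $A'\le A$ it follows that
\[
|R_A(s,y,v)-R_{A'}(s,y,v')|\le C\min\{|v-v'|+\log(A/A'),\,A\}.
\]
By Lemma \ref{lem:sep}, the formula
\[
r(s,y,\mu)=R_{N^{-2/n}}(s,y,v),\qquad \mu\in\mathcal S_{N,v},
\]
therefore defines a bounded Lipschitz function for $\mu$ in the union of all the $\mathcal S_{N,v}$. We extend it to all $\mu\in\mathcal P(D)$ by McShane's extension theorem and truncation. This is the cost of Theorem \ref{thm:fail}.

\subsection{The closed-loop dynamics}

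Let now $A=N^{-2/n}$ and $\kappa=\tau/(2A)$. Condition \eqref{eq:regime} gives
\begin{equation}\label{eq:small}
h=o(A),\qquad \eps\log N+\eps\log(1/\eps)=o(A\tau).
\end{equation}

\begin{lemma}\label{lem:feedback}
There are $\theta$ and $M$, depending only on $w$ and $q$, such that the following holds under the hypotheses of Theorem \ref{thm:fail} for all large $N$. If $t\le2$, $0\le v_0\le\min\{h,t\}$, $\mu\in\mathcal S_{N,v_0}$ and $|y|\le4A$, then
\[
\big|u^*(t,y,\mu)-e(t-v_0)+\kappa\,(y\cdot e(t))\,e(t)\big|\le\tau/20 .
\]
\end{lemma}

The restoring force acts only along $e(t)$. Since $e(t)$ rotates quickly, it confines the leader in both directions.

\begin{proof}[Proof of Theorem \ref{thm:fail}]
Both $r$ and $u^h$ are bounded uniformly in $N$, so events of vanishing probability can be ignored. We condition on a good configuration.

\emph{Step 1: the leader is trapped until time $2$.} Let $y^\circ(t)=-\ii A+\int_0^te(\fl s)\,ds$. Summing a geometric series gives $y^\circ(t)=-\ii Ae(t)+O(h)$. Put $\eta=Y-y^\circ$. Then $|\eta_0|=A$ and $Y\cdot e=\eta\cdot e+O(h)$. With $\bar\eta$ the complex conjugate, we have $(\eta\cdot e)e=\frac12(\eta+e^2\bar\eta)$. To remove the oscillating part set
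\[
\zeta_t=\eta_t-\frac{\ii\tau}8e(t)^2\bar\eta_t,\qquad\text{noting that}\qquad \frac d{dt}\Big(-\frac{\ii\tau}8e^2\Big)=\frac\kappa2e^2 .
\]
Stop when $|\zeta|=2A$ or $t=2$. Until then $|Y|\le4A$ for large $N$. By \eqref{eq:age} and Lemma \ref{lem:feedback},
\[
d\zeta_t=-\frac\kappa2\zeta_t\,dt+\Delta_t\,dt+d\mathsf M_t,\qquad
|\Delta_t|\le\frac\tau{20}+C\kappa h+C\tau^2\le\frac{\kappa A}5,
\]
where $\mathsf M$ is a martingale with $d\langle\mathsf M\rangle_t\le C\eps\,dt$. Let $\lambda=c\kappa/\eps$ with $c$ small. Since $\eps=o(\kappa A^2)$, the drift of $f=\exp(\lambda|\zeta|^2)$ is at most
\[
\lambda f\Big(-\kappa|\zeta|^2+\tfrac25\kappa A|\zeta|+C\eps+C\lambda\eps|\zeta|^2\Big)
\le\frac{\lambda\kappa}2f\,(A^2-|\zeta|^2)\le\frac\kappa2\exp(2\lambda A^2).
\]
Moreover $|\zeta_0|^2\le2A^2$. By optional stopping, $|\zeta|$ reaches $2A$ before time $2$ with probability at most $(1+\kappa)\exp(-2\lambda A^2)$. This tends to zero, because $\kappa\le N$ and $\lambda A^2/\log N\to\infty$ by \eqref{eq:small}.

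\emph{Step 2: the costs.} With probability tending to one, $|Y_2|\le4A$ and $|u^h_t|=1+o(1)$ on $[0,2]$. We have $R_A\ge-w|y|$, and for any control
\[
\int_2^4w|Y_s|\,ds\le|Y_2|+\sigma\sup_{2\le s\le4}|B^Y_s-B^Y_2|+\int_2^4\bar w|u_s|\,ds .
\]
Using $\bar w|u|\le\frac12\bar w^2+\frac12|u|^2$ we obtain
\[
\liminf J^N(u^h)\ge1-\frac12\int_2^4\bar w^2>0 .
\]
By \eqref{eq:r0}, replacing $r$ by $r_0$ changes $J^N(u)$ by $o(1)$, uniformly in $u$. Hence $J^N(0)\to0$, and the cost of the deterministic control $u_s=(\bar w(s),0)$ tends to $-\frac12\int_0^4\bar w^2$. As $\bar w=1$ on $[0,2]$, the loss is at least $2-o(1)$.

Finally, every measure $g$ with uniform trait marginal is a limit of measures in $\mathcal S_{N,0}$, as one sees by sampling from $g$. So $r(s,y,g)=r_0(s,y)$. By Lemma \ref{lem:gibbs}, the control $u^*(t,Y_t,g^{0,g_0}_t[Y])$ is then exactly optimal for the running cost $r_0$, and its loss is $o(1)$.
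\end{proof}

\section{Near-optimality above the threshold}\label{sec:upper}

In this section $T$ is arbitrary and $b$ may depend on all its arguments. We now write $A=N^{-2/\max\{n,6\}}$.

\begin{theorem}\label{thm:upper}
Under Assumption \ref{ass}, for all $N\ge2$, $\sigma\in(0,1]$ and $h\in[0,1]$,
\[
\mathcal L_N(\sigma,h)\le C\sqrt{\log N}\,\Big(\frac{N^{-2/\max\{n,6\}}}{h+\sigma^{4/3}}\Big)^{3/20}.
\]
\end{theorem}

The forecast made at time $t$ is the flow $g^t_s[\gamma]$ that equals $\mu^N_s[\gamma]$ for $s\le t$ and $g_s^{t,\mu^N_t[\gamma]}[\gamma]$ for $s>t$. Put
\[
F^t(\gamma)=\int_0^Tr(s,\gamma_s,g^t_s[\gamma])\,ds,\qquad U^t=U_{F^t}.
\]
For fixed $\omega$, Lemma \ref{lem:gibbs} applies to $F^t$ with $L\le C$. The true running cost is $F^T(Y)$, and the flow property gives $u^h_t=-\nabla U^{\fl t}(t,Y,Y_t)$.

We need two lemmas. The first says that forecasts change slowly on time scales longer than $A$.

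\begin{lemma}\label{lem:forecast}
Let $|t-t'|\le\rho\le1$, $s\in[0,T]$ and $|\eta|\le1$. Under the control $u^h$,
\[
\E\big|U^t(s,Y,Y_s+\eta)-U^{t'}(s,Y,Y_s+\eta)\big|\le Ca,\qquad
a:=\sqrt{A\rho}+\rho^{3/2}+\sigma\sqrt A+A\sqrt{\log N}.
\]
\end{lemma}

The second says that the feedback cannot keep the leader in a thin set.

\begin{lemma}\label{lem:fisher}
Let $\ell\in[1/N,1]$ and $\tau>0$ satisfy $\tau^2\le\ell$ and $\tau^2\sqrt{\eps\tau}\le\ell^2$. Let $[s_0,s_1]\subset[0,T]$ have length at most $\tau$. Under $u^h$, condition on $\omega$ and $Y|_{[0,s_0]}$. Let $\pi_t$ be the density of $Y_t+\ell G$, where $G$ is an independent standard Gaussian vector, and let $I_t=\int|\nabla\pi_t|^2/\pi_t$. Then
\[
\int_{s_0}^{s_1}I_t\,dt\le C\eps^{-1}\log N .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\ell_*=\max\{h,\sigma^{4/3}\}$ and define $\beta$ by $A=\beta^{20}\ell_*$. The loss is bounded by a constant, so we may assume $\beta\le1$. We must show $\mathcal L_N\le C\beta^3\sqrt{\log N}$. Take $\rho=\beta^7\ell_*$ and $\ell=\beta^{10}\ell_*$. Then $a\le C\ell\sqrt{\log N}$.

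\emph{Step 1: decomposition of the loss.} Let $(t_k)$ be the partition of $[0,T]$ by the multiples of $\max\{h,\rho\}$, and put $\hat u_t=-\nabla U^{t_k}(t,Y,Y_t)$ on $[t_k,t_{k+1})$. Apply \eqref{eq:ver} to $F^{t_k}$ on each interval, conditionally on $\omega$, and sum:
\[
J^N(u^h)=\E U^0(0,Y,0)+\sum_k\E\big[(U^{t_{k+1}}-U^{t_k})(t_{k+1},Y,Y_{t_{k+1}})\big]+\frac12\E\int_0^T|u^h_t-\hat u_t|^2dt .
\]
Applying \eqref{eq:ver} to $F^T$ gives $J^N(u)\ge\E U^T(0,Y,0)$ for every admissible $u$. We split $U^0-U^T$ and the differences $U^{t_{k+1}}-U^{t_k}$ into at most $C/\rho$ steps in total, each of length at most $\rho$. Lemma \ref{lem:forecast} and the boundedness of the controls yield
\begin{equation}\label{eq:loss}
\mathcal L_N\le\frac{Ca}\rho+C\,\E\int_0^T|u^h_t-\hat u_t|\,dt .
\end{equation}
If $h\ge\rho$, then $\hat u=u^h$ and the proof is complete.

\emph{Step 2: the case $h<\rho$.} Now $\ell_*=\eps^{2/3}$. Take $\tau=\beta^8\eps^{1/3}$, so that $\tau^2=\beta^{16}\ell_*$ and $\sqrt{\eps\tau}=\beta^4\ell_*$. Since also $\ell\ge A\ge1/N$, Lemma \ref{lem:fisher} applies. Divide $[0,T]$ into at most $C/\tau$ windows of length at most $\tau$. For $t\in[t_k,t_{k+1})$ in the window starting at $s_0$, put
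\[
f=U^{\fl t}(t,Y,\cdot),\qquad \hat f=U^{t_k}(t,Y,\cdot),\qquad \bar f=U^{\fl t}(t,Y_{\cdot\wedge s_0},\cdot).
\]
Fix a coordinate vector $\mathbf e_j$. Let $\Delta$ be the maximum of $|f-\bar f|+|\hat f-\bar f|$ over the three points $Y_t$ and $Y_t\pm\rho\mathbf e_j$. As $|\fl t-t_k|\le\rho$, Lemmas \ref{lem:gibbs}(i) and \ref{lem:forecast} give
\[
\E\Delta\le C\big(a+\tau^2+\tau\sqrt{\eps\tau}\big)\le C\ell\sqrt{\log N}.
\]
Let $\psi(y)=(\bar f(y+\rho\mathbf e_j)-\bar f(y))/\rho$. By \eqref{eq:semi} with $\eta=\pm\rho\mathbf e_j$, both $\partial_jf(Y_t)$ and $\partial_j\hat f(Y_t)$ lie in the interval
\[
\big[\psi(Y_t)-2\Delta/\rho-C\sqrt\rho,\ \ \psi(Y_t-\rho\mathbf e_j)+2\Delta/\rho+C\sqrt\rho\big].
\]
Under the conditioning of Lemma \ref{lem:fisher}, the function $\psi$ is deterministic, bounded by $C$ and $C/\rho$-Lipschitz. The conditional mean of $\psi(Y_t-\rho\mathbf e_j)-\psi(Y_t)$ is therefore at most
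\[
C\ell/\rho+C\rho\int|\nabla\pi_t|\le C\ell/\rho+C\rho\sqrt{I_t}.
\]
Summing Lemma \ref{lem:fisher} over the windows gives $\int_0^TI_t\,dt\le C(\eps\tau)^{-1}\log N$. Hence
\[
\E\int_0^T|u^h_t-\hat u_t|\,dt\le C\sqrt{\log N}\Big(\frac\ell\rho+\sqrt\rho+\frac\rho{\sqrt{\eps\tau}}\Big)\le C\beta^3\sqrt{\log N},
\]
and \eqref{eq:loss} concludes the proof.
\end{proof}

Theorems \ref{thm:fail} and \ref{thm:upper} together identify the critical exponents.

\begin{cor}
Let $n\ge6$, $d\ge2$, $\sigma=N^{-\alpha_1}$ and $h=N^{-\alpha_2}$, with $\alpha_1\in[0,\infty)$ and $\alpha_2\in[0,\infty]$. If $\alpha_1<3/(2n)$ or $\alpha_2<2/n$, then $\mathcal L_N\to0$ for all data satisfying Assumption \ref{ass}. If $\alpha_1>3/(2n)$ and $\alpha_2>2/n$, then $\liminf\mathcal L_N\ge2$ for the data of Theorem \ref{thm:fail}.
\end{cor}

\section{Conclusion and outlook}\label{sec:concl}

The near-optimality that follows from \cite{Z} for uniformly Lipschitz feedbacks does not extend, uniformly in the leader's noise, to the unrestricted optimal feedback. In our model with $n\ge6$ and continuous observation, the extension holds down to $\sigma\approx N^{-3/(2n)}$ and fails below. With less noise it is restored by waiting somewhat longer than $N^{-2/n}$ between observations.

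Our bounds leave a logarithmic gap for $n\ge6$ and a polynomial gap for $n\le5$. We do not claim that the exponent $3/20$ is optimal. The counterexample uses fixed traits, two leader coordinates and a specially built cost that is only Lipschitz. It says nothing about smooth costs, or about the Hegselmann--Krause example of \cite{Z}, which has no traits.

\section{Appendix}

\subsection{Proofs for Section \ref{sec:set}}

\begin{proof}[Proof of Lemma \ref{lem:gibbs}]
The Lipschitz bounds follow from the definition. Write $U=U_F$, $\Gamma=\exp(-F(\gamma^{t,y})/\eps)$ and $\Psi(y)=\E\Gamma$. For $\vartheta>0$, replace a constant shift $\eta$ of the path on $[t,T]$ by the ramp $\eta\min\{(s-t)/\vartheta,1\}$. This changes $F$ by at most $L\vartheta|\eta|/2$. With $B$ continued beyond $T$, the Cameron--Martin formula gives
\begin{equation}\label{eq:cm}
\Psi(y+\eta)=e^{\chi}\,\E\Big[\Gamma\exp\Big(\frac{\eta\cdot(B_{t+\vartheta}-B_t)}{\sigma\vartheta}-\frac{|\eta|^2}{2\eps\vartheta}\Big)\Big],\qquad|\chi|\le\frac{L\vartheta|\eta|}{2\eps}.
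\end{equation}
Let $\eta\to0$ and then $\vartheta\to0$. We find that $\Psi$ is differentiable, with
\begin{equation}\label{eq:grad}
\sigma\nabla\Psi=\lim_{\vartheta\to0}\vartheta^{-1}\E[\Gamma(B_{t+\vartheta}-B_t)].
\end{equation}
For fixed $\sigma$ the error is $O(\vartheta)$, with a constant depending only on $L$ and $\|F\|_\infty$. So the gradient is continuous in $y$, and in $F$ under uniform convergence with $L$ fixed.

Multiply \eqref{eq:cm} for $\eta$ and $-\eta$, apply the Cauchy--Schwarz inequality, and take $\vartheta=|\eta|^{1/2}$:
\[
U(y+\eta)+U(y-\eta)-2U(y)\le L\vartheta|\eta|+|\eta|^2/\vartheta=(L+1)|\eta|^{3/2}.
\]
The remainder $\mathcal R(\eta)=U(y+\eta)-U(y)-\nabla U(y)\cdot\eta$ thus satisfies $\mathcal R(\eta)\le2\mathcal R(\eta/2)+(L+1)|\eta|^{3/2}$. Iterating and using $\mathcal R(\eta)=o(|\eta|)$ proves \eqref{eq:semi}.

Under the uncontrolled law, $\exp(-U(s,Y,Y_s)/\eps)$ is a bounded Brownian martingale. By \eqref{eq:grad} and Lebesgue's differentiation theorem, its integrand is $\sigma\nabla\Psi$. It\^o's formula for the logarithm gives
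\[
dU(s,Y,Y_s)=\nabla U\cdot dY_s+\tfrac12|\nabla U|^2ds .
\]
This identity persists under the equivalent controlled law, which proves \eqref{eq:ver}. It also shows that $e^{-F/\eps}$, normalised, is the Girsanov density of the drift $-\nabla U$.
\end{proof}

\subsection{Proofs for Section \ref{sec:fail}}

\begin{proof}[Proof of Lemma \ref{lem:sep}]
An index fails to be isolated with probability at most $N(2\delta_N)^n=1/20$. A ball of radius $\delta_N$ contains at most $3^n$ isolated points, so moving one trait changes the number of isolated indices by at most $C$. The first claim follows from the bounded differences inequality.

Let $W=W_2(\mu,\mu')$, and let $(z_i)$ and $(z'_j)$ be the two configurations.

\emph{Case $N'\ge2N$.} Let $\rho=c_1\delta_N$. By comparison of volumes, at most $(1+2\rho/\delta_{N'})^n$ isolated points $z'_j$ lie within distance $\rho$ of a given $z_i$. Summed over $i$, their $\mu'$-mass is at most $(2^{-1/n}+2c_1)^n$, which is at most $0.6$ for small $c_1$. Non-isolated points have mass at most $0.1$. Thus $W^2\ge0.3\rho^2$, which suffices.

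\emph{Case $N'<2N$.} Let $\rho=\delta_N/4\le\delta_{N'}/2$. We may assume $W\le\rho^2$. Realise an optimal coupling as $(X,z_I)$ and $(X',z'_J)$, where $I$ and $J$ are the uniformly distributed labels of the mixture components. The event $|z_I-z'_J|>\rho$ has probability at most $W^2/\rho^2\le W\le0.3$.

Call $(i,j)$ \emph{matched} if both indices are isolated and $|z_i-z'_j|\le\rho$. Each index belongs to at most one matched pair. Outside the event above, $I=i$ is equivalent to $J=j$ for every matched pair. The pair $(I,J)$ is matched with probability at least $1/2$, so there are at least $N/2$ matched pairs. For every $1$-Lipschitz $\varphi$ with $|\varphi|\le1$,
\[
\sum_{(i,j)\text{ matched}}\big|\E[\varphi(X);I=i]-\E[\varphi(X');J=j]\big|\le3W .
\]
Take $\varphi=1$ and $\varphi(x)=\exp(\ii x)$, and compare moduli. This gives
\[
1-N/N'\le6W,\qquad\big|e^{-v/2}-(N/N')e^{-v'/2}\big|\le6W .
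\]
Hence $|v-v'|+\log(N'/N)\le CW$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:feedback}]
Here $C$ depends only on $w$ and $q$. The terms $o(\cdot)$ may depend on $\theta$ and $M$, but are uniform in $t,v_0,y,\mu$. Write $e=e(t-v_0)$ and $H=H_A(t-v_0,\cdot)$.

By \eqref{eq:age}, the mean-field problem from $(t,y,\mu)$ has running cost $R(s,\cdot)=R_A(s,\cdot,v_0+s-t)$, whatever the leader does. Let $\gamma$ and $\alpha$ be its optimal path and control. A Lipschitz function is differentiable almost everywhere, so we may differentiate the formula for $V$ under the expectation. Together with the optimal law from Lemma \ref{lem:gibbs}(ii), this gives
\begin{equation}\label{eq:alpha}
\alpha_s=-\E\Big[\int_s^4\nabla R(s',\gamma_{s'})\,ds'\,\Big|\,\gamma|_{[t,s]}\Big],\qquad\alpha_t=u^*(t,y,\mu).
\end{equation}
In particular $|\alpha|\le1+C\tau\le2$, and so $\mathbb P(H(\gamma_s)\ge20)\le C\eps$. For $s>t$ the vector $p_s=\nabla H(\gamma_s)$ exists almost surely and is the maximiser in the definition of $H(\gamma_s)$. Put
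\[
m=\E\int_t^4w(s)|p_s-e|\,ds .
\]

\emph{Step 1: a bound for the unperturbed cost.} With $\tilde\gamma=\gamma-y$, we claim that
\begin{equation}\label{eq:base}
\E\int_t^4\Big(\tfrac12|\alpha|^2-w|\tilde\gamma|\Big)ds\ge-\frac12\int_t^4\bar w^2ds-C\eps\log(1/\eps).
\end{equation}
Let $\phi(x)=\eps\log\int_{|p|=1}\exp(p\cdot x/\eps)\,dp$, with normalised arc length. Then $\eps\Delta\phi+|\nabla\phi|^2=1$. Also $x\cdot\nabla\phi(x)\ge(|x|-C\eps)_+$. Indeed, $\phi$ is even and convex, and the mean of $k(1-\cos\vartheta)$ under the density proportional to $\exp(-k(1-\cos\vartheta))$ is bounded uniformly in $k\ge0$.

The process $\phi(\bar w(s)\tilde\gamma_s)$ vanishes at $s=t$ and at $s=4$. Its drift is
\[
-w\,\tilde\gamma\cdot\nabla\phi+\bar w\,\alpha\cdot\nabla\phi+\tfrac12\bar w^2(1-|\nabla\phi|^2)
\le-w|\tilde\gamma|+w\min\{|\tilde\gamma|,C\eps/\bar w\}+\tfrac12|\alpha|^2+\tfrac12\bar w^2 .
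\]
We have $\E|\tilde\gamma_s|\le C$ and $\int w\min\{1,\eps/\bar w\}\,ds=\eps(1+\log(1/\eps))$. This proves \eqref{eq:base}.

\emph{Step 2: the planned direction is close to $e$.} We have $H(x)\ge e\cdot x$. The second term of $R$ contributes between $0$ and $CA\tau$ to any cost. Testing the control $\bar w(s)e$ shows that the optimal cost is at most
\[
-e\cdot y-\frac12\int_t^4\bar w^2ds+C\eps+CA\tau,
\]
where $C\eps$ accounts for the truncation at $20$. On the other hand, since $|y|\le4A$,
\[
H(\gamma_s)=p_s\cdot\gamma_s-MA|p_s-e|\le|\tilde\gamma_s|+e\cdot y-(M-4)A|p_s-e| .
\]
With \eqref{eq:base} we obtain $(M-4)Am\le CA\tau+C\eps\log(1/\eps)$. By \eqref{eq:small},
\[
m\le C\tau/M+o(\tau).
\]

\emph{Step 3: the restoring force.} For $s\le3$, the first term of $R$ contributes $e$ to \eqref{eq:alpha}, up to an error of mean size at most $m+C\eps$. The second term contributes at most $C\tau$. So $\E|\alpha_s-e|\le C\tau$. For $v=v_0+s-t\le\tau$, this and \eqref{eq:small} give
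\begin{equation}\label{eq:line}
\E|\gamma_s-y-ve|\le v_0+C\tau^2+C\sigma\sqrt\tau=(C\theta^2+o(1))A .
\end{equation}
The gradient of the second term of $R$ is $(1-v/\tau)_+Q_v$, where
\[
Q_v(x)=q'\Big(\frac{|x|-v}A\Big)\frac x{|x|}.
\]
Ages $v\le A^{3/4}$ contribute $o(\tau)$ to $\alpha_t$. For $v\ge A^{3/4}$ the map $Q_v$ vanishes on $\{|x|\le v/2\}$ and is $C/A$-Lipschitz. For these $v$ we also have $|y+ve|-v=y\cdot e+O(A^{5/4})$, and the direction of $y+ve$ is $e+O(A^{1/4})$. Since $q'(x)=x$ on $[-4,4]$, \eqref{eq:line} gives
\[
\big|\E Q_v(\gamma_s)-A^{-1}(y\cdot e)e\big|\le C\theta^2+o(1).
\]
Integrating against $(1-v/\tau)_+$, whose integral is $\tau/2$, we conclude that
\[
|\alpha_t-e+\kappa(y\cdot e)e|\le C(\theta^2+1/M)\tau+o(\tau).
\]
Replacing $(y\cdot e)e$ by $(y\cdot e(t))e(t)$ costs a further $o(\tau)$, because $v_0=o(A)$. It remains to choose $\theta$ and $M$ with $C(\theta^2+1/M)\le1/40$.
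\end{proof}

\subsection{Proofs for Section \ref{sec:upper}}

\begin{proof}[Proof of Lemma \ref{lem:forecast}]
Let $t\le t'$, and let $(\mathcal G_s)$ be the filtration generated by the followers' initial data and Brownian motions. For random measures put $\mathsf d(\nu,\nu')=\sup|\E\Phi(\nu)-\E\Phi(\nu')|$, over all $\Phi$ that are $1$-Lipschitz for $W_2$. This depends only on the two laws, and is at most $\E W_2(\nu,\nu')$ under any coupling.

\emph{Step 1: independent followers.} Let $\bar b(s,x,z)$ be deterministic, measurable, bounded by $C$ and $C$-Lipschitz in $(x,z)$. Let $d\xi^i_s=\bar b(s,\xi^i_s,Z^i)\,ds+dB^i_s$ with $\xi^i_0=X^i_0$, and put
\[
\nu^t_s=\frac1N\sum_i\mathrm{Law}(\xi^i_s,Z^i\mid\mathcal G_t).
\]
We claim that
\begin{equation}\label{eq:iid}
\int_0^T\mathsf d(\nu^t_s,\nu^{t'}_s)\,ds\le C\big(\sqrt{A\rho}+\rho^{3/2}\big).
\end{equation}
The integrand vanishes for $s\le t$ and is at most $C\sqrt\rho$ on $[t,t']$. Let $s>t'$. By approximation we may take $\bar b$ smooth.

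Fix a trait $z$, and let $\varrho$ be the density of the corresponding diffusion. It is constant at time zero, so the maximum principle gives $c\le\varrho\le C$. Duhamel's formula and Gr\"onwall's lemma with a square-root singularity give $|\partial_x\varrho|\le C$. The velocity field $\bar b-\partial_x\varrho/(2\varrho)$ is therefore bounded. Its flow is a map $\mathsf T^z$ that sends $\varrho_t$ to $\varrho_{t'}$ and moves points by at most $C\rho$.

Let $p^z$ be the transition density and $f(t,x)=\int p^z_{t,s}(x,x')\varphi(x')\,dx'$. Duhamel's formula gives
\[
\|\partial_xf(t)\|_\infty\le C(s-t)^{-3/4}\|\varphi\|_2+C\int_t^s(t_1-t)^{-1/2}\|\partial_xf(t_1)\|_\infty\,dt_1,
\]
so $\|\partial_xf(t)\|_\infty\le C(s-t)^{-3/4}\|\varphi\|_2$. Apply the same argument to the equation for $\partial_xf$, starting from its bounded value at time $(s+t)/2$. This bounds $\partial_x^2f$, and hence $\partial_tf$, by $C(s-t)^{-5/4}\|\varphi\|_2$. By duality, the functions
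\[
D_i=p^{Z^i}_{t,s}(\xi^i_t,\cdot)-p^{Z^i}_{t',s}(\mathsf T^{Z^i}\xi^i_t,\cdot)\qquad\text{satisfy}\qquad\|D_i\|_2\le K:=C\rho(s-t')^{-5/4}.
\]
Given the traits, they are independent and centred. Moreover, $\tilde\nu=\frac1N\sum_ip^{Z^i}_{t',s}(\mathsf T^{Z^i}\xi^i_t,\cdot)\otimes\delta_{Z^i}$ has the law of $\nu^{t'}_s$.

Let $\mathcal D_j$ be the partition of $[0,1]^n$ into dyadic cubes of side $2^{-j}$. For all $\nu,\nu'\in\mathcal P(D)$,
\[
W_2^2(\nu,\nu')\le C\sum_{j\ge0}4^{-j}\sum_{Q\in\mathcal D_j}\|(\nu-\nu')(\cdot\times Q)\|_{TV}.
\]
To see this, start at a fine level. In each cube, couple the common part of the two opinion marginals without changing opinions. Repeat with the remaining mass at successively coarser levels, and couple the final remainder arbitrarily. The mass left after level $j$ is at most the inner sum, and the part of it coupled in the next step moves by at most $C2^{-j}$. Then let the starting level tend to infinity.

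Apply this to $\nu^t_s$ and $\tilde\nu$. If $N_Q$ is the number of traits in $Q$, the inner sum has conditional mean at most
\[
\frac{CK}N\sum_Q\sqrt{N_Q}\le CK\min\{1,(2^{jn}/N)^{1/2}\}.
\]
We may increase $n$ to $\max\{n,6\}$ in this bound. Summing over $j$ gives $\E W_2^2(\nu^t_s,\tilde\nu)\le CKA$. Thus $\mathsf d(\nu^t_s,\nu^{t'}_s)\le C\sqrt{A\rho}\,(s-t')^{-5/8}$, which proves \eqref{eq:iid}.

\emph{Step 2: interacting followers and a fixed path $\gamma$.} Gr\"onwall's lemma gives, for two sets of data $\omega$ and $\tilde\omega$,
\[
W_2^2\big(g^t_s(\omega),g^t_s(\tilde\omega)\big)\le\frac CN\sum_i\big(|X^i_0-\tilde X^i_0|^2+|Z^i-\tilde Z^i|^2+\|B^i-\tilde B^i\|_\infty^2\big).
\]
Uniform variables are Lipschitz images of Gaussian ones. By Gaussian concentration, $F^t(\gamma)$ and $b(s,x,z,\gamma_s,g^t_s)$ are therefore sub-Gaussian about their means, with variance parameter $C/N$. Put $\bar b^t(s,x,z)=\E b(s,x,z,\gamma_s,g^t_s)$. A net of $D$ with mesh $N^{-1/2}$ gives
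\[
\E\big\|b(s,\cdot,\cdot,\gamma_s,g^t_s)-\bar b^t(s)\big\|_\infty\le C\sqrt{\log N/N},
\]
and likewise for $t'$. Also $\|\bar b^t(s)-\bar b^{t'}(s)\|_\infty\le C\mathsf d(g^t_s,g^{t'}_s)$.

Use Step 1 with $\bar b=\bar b^t$, and let $t_*\in\{t,t'\}$. The measure $g^{t_*}_s$ is the average of the conditional laws, given $\mathcal G_{t_*}$, of diffusions with the $\mathcal G_{t_*}$-measurable drift $b(s,\cdot,\cdot,\gamma_s,g^{t_*}_s)$. These diffusions have the same initial data and noises as the $\xi^i$. Hence
\[
W_2(g^{t_*}_s,\nu^{t_*}_s)\le C\int_0^s\big\|b(s',\cdot,\cdot,\gamma_{s'},g^{t_*}_{s'})-\bar b^t(s')\big\|_\infty ds'.
\]
Combining these estimates,
\[
\mathsf d(g^t_s,g^{t'}_s)\le\mathsf d(\nu^t_s,\nu^{t'}_s)+C\sqrt{\log N/N}+C\int_0^s\mathsf d(g^t_{s'},g^{t'}_{s'})\,ds'.
\]
Gr\"onwall's lemma and \eqref{eq:iid} give $|\E F^t(\gamma)-\E F^{t'}(\gamma)|\le Ca$, uniformly in $\gamma$.

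\emph{Step 3: random paths.} Let $\mathcal K$ be the set of step functions on the time grid of mesh $A$ with values in $A\mathbb Z^d\cap[-1/A,1/A]^d$. Then $\log|\mathcal K|\le CA^{-1}\log N$. Step 2 and the inequality $NA^3\ge1$ give
\[
\E\max_{\mathcal K}|F^t-F^{t'}|\le Ca+C\sqrt{\frac{\log N}{NA}}\le Ca .
\]
For every $\gamma$ we have $|F^t-F^{t'}|(\gamma)\le\max_{\mathcal K}|F^t-F^{t'}|+C\,\mathrm{dist}_{L^1}(\gamma,\mathcal K)$.

By Lemma \ref{lem:gibbs}(ii), $U_F-U_{F'}$ is at most the mean of $F-F'$ along the optimal continuation for $F'$. We use this in both directions at the point $(s,Y,Y_s+\eta)$. The concatenated path has bounded drift, noise amplitude $\sigma$, and one jump of size at most one. Its expected distance to $\mathcal K$ is therefore at most $C(A+\sigma\sqrt A)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fisher}]
Let $P$ be the conditional law of the leader's path. Consider two continuations $Y,Y'$ with controls $u,u'$, and put $\eta=Y-Y'$. The functions $U^{\fl t}(t,Y,\cdot)$ and $U^{\fl t}(t,Y',\cdot)$ differ by at most $C\int_{s_0}^t|\eta_s|\,ds$. Apply \eqref{eq:semi} to the first at $Y_t$ with increment $-\eta_t$, and to the second at $Y'_t$ with increment $\eta_t$. Adding the results gives
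\begin{equation}\label{eq:mono}
(u_t-u'_t)\cdot\eta_t\ge-C|\eta_t|^{3/2}-C\tau S_t,\qquad S_t:=\sup_{s_0\le s\le t}|\eta_s| .
\end{equation}

\emph{Step 1: paths that end close together were close before.} Under $P\otimes P$, let $\mathsf M=\sigma\int_{s_0}^\cdot|\eta|^{-1}\eta\cdot d(B^Y-B^{Y'})$ and $\mathsf M^*=\sup_{[s_0,s_1]}|\mathsf M|$. Since $\langle\mathsf M\rangle\le2\eps\tau$,
\begin{equation}\label{eq:subg}
\E\exp\big(c(\mathsf M^*)^2/(\eps\tau)\big)\le C .
\end{equation}
Suppose $S_t>2|\eta_t|$. On some interval, $|\eta|$ then passes from $S_t$ to $S_t/2$ while staying between these values. By It\^o's formula, the convexity of the norm and \eqref{eq:mono}, its drift there is at least $-C(\sqrt{S_t}+\tau)$. So $S_t/2\le2\mathsf M^*+C\tau(\sqrt{S_t}+\tau)$. In all cases,
\begin{equation}\label{eq:back}
S_t\le2|\eta_t|+C(\mathsf M^*+\tau^2)\qquad P\otimes P\text{-almost surely}.
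\end{equation}

\emph{Step 2: entropy production.} Let $\Xi_t=Y_t+\ell G$. Let $\mathcal H_t$ be the differential entropy of $\Xi_t$ minus that of $\ell G$. This is the mutual information between the path $Y$ and $\Xi_t$. Gaussian laws maximise entropy for a given variance, so
\[
0\le\mathcal H_t\le\tfrac d2\log(1+C/\ell^2)\le C\log N .
\]
The density $\pi_t$ is smooth and positive with Gaussian tails. By It\^o's formula it solves $\partial_t\pi=\frac\eps2\Delta\pi-\operatorname{div}(\pi\bar u)$, where $\bar u_t(x)=\E[u_t\mid\Xi_t=x]$. Differentiating the Gaussian kernel gives
\[
\operatorname{div}\bar u_t(x)=\ell^{-2}\operatorname{tr}\operatorname{Cov}(u_t,Y_t\mid\Xi_t=x).
\]
Let $\tilde P_t$ be the law of two paths $Y,Y'$ drawn independently from the conditional law given $\Xi_t$. Integration by parts yields
\begin{equation}\label{eq:entropy}
\frac{d\mathcal H_t}{dt}=\frac\eps2I_t+\frac1{2\ell^2}\tilde\E_t\big[(u_t-u'_t)\cdot\eta_t\big].
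\end{equation}
Both $\Xi_t-Y_t$ and $\Xi_t-Y'_t$ have the law of $\ell G$, so $\tilde\E_t|\eta_t|^2\le4d\ell^2$.

By the data processing inequality, the relative entropy of $\tilde P_t$ with respect to $P\otimes P$ is at most $\mathcal H_t$. In particular \eqref{eq:back} holds under $\tilde P_t$. The entropy inequality and \eqref{eq:subg} give $\tilde\E_t\mathsf M^*\le C\sqrt{\eps\tau\log N}$. Insert \eqref{eq:mono} and \eqref{eq:back} into \eqref{eq:entropy} and integrate:
\[
\frac\eps2\int_{s_0}^{s_1}I_t\,dt\le C\log N+\frac{C\tau}{\ell^2}\Big(\ell^{3/2}+\tau\big(\ell+\tau^2+\sqrt{\eps\tau\log N}\big)\Big).
\]
The assumptions on $\tau$ and $\ell$ bound the right-hand side by $C\log N$.
\end{proof}

\end{document}
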